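# Cross-world Independence from Chaos: When Scene-conditioned Counterfactuals Are Correct

Claude

*Autonomous unpublished manuscript*

## Abstract

Scene-conditioned counterfactuals are identified by assuming that potential outcomes are independent given the scene. In a deterministic world this looks impossible, because every potential outcome is a function of the same hidden state. We ask when the dynamics makes the assumption true. For volume-preserving systems in any dimension, we show that if two actions have transverse stable directions, a statistic of observed data controls their cross-world dependence. For planar Anosov dynamics, we compute the identification error at scene resolution $\sigma$, uniformly over all horizons. Outside one degenerate case, there is a dichotomy. If finite-time Lyapunov exponents fluctuate, the error at the worst horizon is asymptotic to $c/\log(1/\sigma)$, with an explicit $c>0$. If they do not, it stays bounded away from zero however sharp the scene becomes. Fluctuation also makes the outcomes of any finite set of pairwise transverse actions mutually independent in the limit.

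## 1 Introduction

*Video Causal Understanding with Scene-conditioned Counterfactuals* (henceforth VCU) estimates what would have happened in a recorded episode under another action. Its identification formula requires **cross-world independence**: $Y(a)\perp Y(a')$ given the scene and co-actions (its Assumption 3.4). Shared noise normally violates this condition. For example, VCU's non-causal structural equations give $Y(0)=Y(1)$, although the scene does not determine the outcome.

Consider a ball filmed just before it is struck. The camera misses the last digits of its position and velocity, and those digits eventually decide where it goes. Two different shots would start from the same missing digits. Chaos makes each result unpredictable, but the result of one shot could still reveal the result of the other. Does it? Can a sharp enough camera make VCU's formula accurate at every horizon?

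Two mechanisms answer these questions. First, the future forgets displacements along stable directions. If two actions forget transverse directions, their outcomes read different coordinates of the hidden state. Second, in the plane, dependence survives only while *both* trajectories have stretched the unresolved detail to order one. When stretching fluctuates, this coincidence is rare, and a local limit theorem gives its probability.

The paper makes three contributions:

1. A sufficient condition for approximate cross-world independence in every dimension, with no ergodicity or uniform hyperbolicity required (Theorem 4.1).
2. An exact asymptotic law for the identification error in planar Anosov systems, and a dichotomy for its worst-case value (Theorem 4.2).
3. Mutual independence for any finite number of actions under fluctuating stretching, with a counterexample under constant stretching (Theorem 4.3 and Section 5.3).

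## 2 Related Works

**Causal attribution: bounds and assumed couplings.** Without a cross-world restriction, probabilities of causation are only partially identified (Tian & Pearl, 2000). Point identification commonly assumes monotonicity or conditional independence, and Tian & Wu (2024) give efficient estimators under each. Bodik (2026) treats the cross-world correlation as a sensitivity parameter and argues that shared latent factors often make it positive. These works bound or specify the dependence. We derive it for a class of mechanisms in which all the randomness is shared.

**Dynamical randomness: one trajectory and several.** Deriving chance from deterministic mixing goes back to Hopf (1934). The time scale $\log(1/\sigma)$ is familiar for noisy Anosov maps (Fannjiang, Nonnenmacher & Wołowski, 2004). The closest mathematical notions are joint ergodicity and joint mixing, studied for commuting maps by Berend & Bergelson (1984) and for group endomorphisms by Berend (1985). Bergelson & Son (2022, Theorem 1.18) prove joint mixing for a class of interval maps with distinct entropies.

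Our actions give conjugate maps, which have equal entropy and generally do not commute. Joint mixing also fixes the initial density, whereas our conditional density may concentrate at any rate as the horizon grows. To our knowledge, this uniformity and the resulting error law are new.

**Proof ideas: compactness and scale separation.** Theorem 4.1 applies the compensated compactness principle of Murat (1978) and Tartar (1979) to magnified Pesin laminations. Lemma A.1 uses Margulis's thickening argument. Theorem 4.3 uses separation of scales, as in Bergelson & Son, with random fluctuations replacing an entropy gap.

## 3 Problem Formulation

**Problem setup.** Let $M=\mathbb T^d$ with Lebesgue measure $m$. The scene $S$ is uniform, and the hidden state is
$$X=S+\sigma Z,\qquad Z\sim N(0,I_d)\text{ independent of }S,\qquad 0<\sigma\le1 .$$
Equivalently, $S$ is a Gaussian measurement of a uniform state. Write $L=\log(1/\sigma)$.

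Co-actions are held fixed. Action $a$ applies a map $h_a$, and the world then evolves for $t$ steps under a map $T$. These maps are $C^\infty$ volume-preserving diffeomorphisms. The potential outcome is
$$Y(a)=F_a(X),\qquad F_a=\mathbf 1_B\circ T^t\circ h_a ,$$
where $B$ is a closed region with $C^1$ boundary and $p=m(B)\in(0,1)$.

The video $V$ and action $A$ are generated from $S$ and fresh randomness, with every action having positive probability. All of VCU's assumptions then hold, except possibly cross-world independence. Until Section 4.3, actions are binary.

**Event-level objective.** For $a'=1-A$, the true counterfactual and VCU's identification formula are
$$\psi=\mathbb E[Y(a')\mid Y,A,V],\qquad \psi^{\rm ind}=\mathbb E[\mu_{a'}(S)\mid Y,A,V],$$
where $\mu_a(s)=\mathbb E[Y\mid A=a,S=s]$. Their mean absolute difference satisfies
$$\mathbb E|\psi-\psi^{\rm ind}|\le\Delta(\sigma,t):=2\,\mathbb E\big|\operatorname{Cov}(Y(0),Y(1)\mid S)\big|, \tag{1}$$
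with equality when $V=S$. Indeed, $X\perp(A,V)\mid S$, and for binary outcomes
$$\sum_yP(Y(a)=y\mid S)\,\big|\mathbb E[Y(a')\mid Y(a)=y,S]-\mu_{a'}(S)\big|=2\big|\operatorname{Cov}(Y(0),Y(1)\mid S)\big|.$$
Jensen's inequality gives (1). Thus $\Delta$ measures the error that remains with unlimited data and perfect nuisance models.

**Assumptions.** Let $E^s(y)$ be the sum of the Oseledets subspaces of $T$ with negative exponent. The directions forgotten after action $a$ are
$$E_a(x)=Dh_a(x)^{-1}E^s(h_ax).$$

**Assumption 3.1** (Transverse actions). *For almost every $x$, $E_0(x)+E_1(x)=\mathbb R^d$.*

**Assumption 3.2** (Planar chaos with rare tangencies). *The dimension is $2$ and $T$ is Anosov. If $\theta(x)$ is the sine of the angle between $E_0(x)$ and $E_1(x)$, then $m(\theta\le\varepsilon)\le C\varepsilon^b$ for some $C,b>0$ and all $\varepsilon>0$.*

The second assumption implies the first. Section 5.1 verifies it for almost every impulse in a simple family.

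## 4 Methodology

### 4.1 Certifying Independence from One World

Define the sensitivity of the ordinary outcome regression by
$$\Gamma_a(\sigma,t)=\sigma^2\,\mathbb E|\nabla\mu_a(S)|^2 .$$
Given $\sigma$, it depends only on the law of $(S,A,Y)$.

**Theorem 4.1** (Single-world certificate). *Suppose Assumption 3.1 holds. For every $\varepsilon>0$ there is $\delta>0$ such that, for all $\sigma\in(0,1]$ and $t\ge0$,*
$$\min(\Gamma_0,\Gamma_1)\le\delta\quad\Longrightarrow\quad\Delta(\sigma,t)\le\varepsilon .$$
*Consequently:*

*(i) At every horizon, the set $\{L\ge0:\Delta(e^{-L},t)>\varepsilon\}$ has length at most $1/(8\delta)$.*

*(ii) If $T$ is mixing, then $\Delta(\sigma,t)\to0$ as $t\to\infty$, for every fixed $\sigma$.*

Part (i) says that the formula fails on only a bounded number of bits of resolution, however long the horizon. Under (ii), the probability of necessity tends to $1-p$. For $p=1/2$, the Tian–Pearl bounds tend to the uninformative interval $[0,1]$, and assuming monotonicity gives the wrong answer $0$.

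### 4.2 Computing the Error at Every Horizon

Let $T$ be Anosov on $\mathbb T^2$, and let $\omega(y)$ be a continuous unit normal to $E^s(y)$. Define the stretching rate $\phi$ and its sums by
$$DT(y)^\top\omega(Ty)=\pm e^{\phi(y)}\omega(y),\qquad \phi_t=\sum_{j<t}\phi\circ T^j .$$
Put
$$\lambda=\int\phi\,dm>0,\qquad \nu^2=\lim_{t\to\infty}t^{-1}\operatorname{Var}_m(\phi_t).$$
Here $\lambda$ is the Lyapunov exponent and $\nu$ measures its finite-time fluctuations. We have $\nu=0$ exactly when $\phi=\lambda+g\circ T-g$ for a continuous $g$. This holds for linear maps.

Unstable leaves have smooth parametrizations $U_y:\mathbb R\to M$, depending continuously on $y$ together with their derivatives, such that
$$U_y(0)=y,\qquad \omega(y)\cdot U_y'(0)=1,\qquad TU_y(s)=U_{Ty}(\pm e^{\phi(y)}s) \tag{2}$$
(Katok & Lewis, 1991). The sign is constant and common to all actions. It plays no role below, and we write $+$.

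Let $\omega_a(x)=Dh_a(x)^\top\omega(h_ax)$, a normal to $E_a(x)$. Define
$$K(x;y_0,r_0;y_1,r_1)=\Big|\operatorname{Cov}\Big(\mathbf 1_B\big(U_{y_0}(e^{r_0}\omega_0(x)\cdot Z)\big),\ \mathbf 1_B\big(U_{y_1}(e^{r_1}\omega_1(x)\cdot Z)\big)\Big)\Big|,$$
and let $\kappa$ be the integral of $K$ over $M\times(M\times\mathbb R)^2$.

**Theorem 4.2** (Error law and dichotomy). *Suppose Assumption 3.2 holds and $\omega_0\cdot\omega_1\not\equiv0$.*

*(i) If $\nu>0$, then $0<\kappa<\infty$. As $\sigma\to0$, uniformly over $t\ge1$,*
$$\Delta(\sigma,t)=\frac{\kappa}{\pi\nu^2t}\exp\!\Big(-\frac{(L-\lambda t)^2}{\nu^2t}\Big)+o(1/L). \tag{3}$$
*In particular,*
$$\sup_{t\ge1}\Delta(\sigma,t)\sim\frac{\kappa\lambda}{\pi\nu^2}\cdot\frac1{\log(1/\sigma)} .$$

*(ii) If $\nu=0$, then $\liminf_{\sigma\to0}\sup_t\Delta(\sigma,t)>0$.*

*In the remaining case $\omega_0\cdot\omega_1\equiv0$, we have $\sup_t\Delta(\sigma,t)=O(\sigma^c)$ for some $c>0$.*

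In case (i), one sufficiently sharp scene works for all horizons at once. The worst horizons lie in a window of width of order $\sqrt L$ around $L/\lambda$. Improvement is slow: asymptotically, halving the worst error requires replacing $\sigma$ by $\sigma^2$.

### 4.3 Passing from Pairs to Many Actions

VCU assumes only pairwise independence. Asking whether *any* alternative action would have changed the outcome requires the joint law. For $N$ actions, let $\Delta_N$ be the expected total variation distance between the law of $(Y(1),\dots,Y(N))$ given $S$ and the product of its marginals. Then $\Delta_2=\Delta$.

**Theorem 4.3** (Mutual independence). *Let $T$ be Anosov on $\mathbb T^2$ with $\nu>0$, and let every pair of the $N$ actions satisfy Assumption 3.1. Then*
$$\lim_{t\to\infty}\ \sup_{0<\sigma\le1}\Delta_N(\sigma,t)=0,\qquad \lim_{\sigma\to0}\ \sup_t\Delta_N(\sigma,t)=0 .$$

## 5 Controlled Examples

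The first three examples use
$$T_\epsilon(x)=(2x_1+x_2+\epsilon\sin2\pi x_1,\ \ x_1+x_2+\epsilon\sin2\pi x_1),$$
which is area-preserving, and Anosov for small $|\epsilon|$.

### 5.1 Sensitivity to Nonlinearity

Let $h_0$ be the identity. Let $h_1(x)=(x_1,x_2+k(x_1))$ apply the impulse $k(s)=c_0+c_1\cos2\pi s+c_2\sin2\pi s$.

Draw the coefficients uniformly from a ball. For fixed $x$, the pair $(k(x_1),k'(x_1))$ has bounded support and density. Given $k(x_1)$, the determinant $\det(\omega_0,\omega_1)$ is affine in $k'(x_1)$. Its slope is bounded away from zero, because the second component of $\omega$ is. By Fubini, $\int\theta^{-1/2}dm<\infty$ for almost every impulse, which gives Assumption 3.2. Where $k'=0$ the two normals are nearly parallel, so $\omega_0\cdot\omega_1\not\equiv0$.

If $\nu=0$, then $\lambda$ equals the topological entropy $\log\frac{3+\sqrt5}2$, since $-\phi$ has pressure zero (Bowen, 1975). This forces $\operatorname{tr}DT_\epsilon(0)=3$, whereas the trace is $3+2\pi\epsilon$. So the worst-horizon error vanishes with $\sigma$ for every small $\epsilon\ne0$, and persists for $\epsilon=0$.

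### 5.2 Chaos without Transversality

Take $T=T_0$, $h_0x=x$, $h_1x=x+e$, and $B=\{0\le x_1\le1/2\}$. For fixed $\sigma$ and $t\to\infty$, we have $\Gamma_a\to0$, and VCU's formula gives a probability of necessity tending to $1/2$.

The two terminal states differ by the nonrandom vector $T^te$. The true probability of necessity is therefore $2\operatorname{dist}((T^te)_1,\mathbb Z)+o(1)$. For almost every $e$, its limit points fill $[0,1]$. Assumption 3.1 cannot be dropped.

### 5.3 Pairwise without Mutual Independence

Take $T=T_0$ and $h_a(x)=(x_1,x_2+ax_1)$ for $a=0,1,2$. These actions are pairwise transverse. Each nonzero integer frequency grows under $(T^\top)^t$ along $\omega$. Fourier expansion therefore shows that, for fixed $\sigma$, any two terminal states $y_a=T^th_aX$ become independent and uniform given $S$.

However, $y_2=2y_1-y_0$. For $B=\{|x_1|\le p/2\}$ with $p<1/2$, all three outcomes equal one with limiting probability $p^2/2\ne p^3$. Theorem 4.3 needs the hypothesis $\nu>0$.

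### 5.4 Deflecting a Free Particle

Consider geodesic motion on a closed oriented surface of negative curvature. Let the actions rotate the velocity $v$ at position $q$ through two distinct angles. Here transversality is automatic.

The weak stable foliation is $C^1$ (Hurder & Katok, 1990). It is the kernel of $\vartheta+k\langle v^\perp,dq\rangle$, where $\vartheta$ is the connection form and $k>0$ is the horocycle curvature. Rotation preserves $\vartheta$ and turns $v^\perp$. The two pulled-back foliations are thus everywhere transverse, and locally they are the level sets of two coordinates $u_0,u_1$.

On a small box, continuous observables of the two terminal states are within $\varepsilon$ of functions of $u_0$ alone and $u_1$ alone, uniformly in $t\ge0$. Weak limits of such functions multiply. Letting $\varepsilon\to0$ and using mixing of the flow shows that the terminal states become independent under any initial density. So *every* two distinct deflections are cross-world independent in the long-horizon limit.

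## 6 Conclusion

Cross-world independence can follow from a deterministic mechanism. Transverse stable directions confine its failure to a bounded set of scales. In planar Anosov systems, fluctuations in stretching then decide whether a sharp scene removes the failure at all horizons. When they do, the worst remaining error is inversely proportional to the number of bits resolved.

## 7 Discussion

Transversality is a structural assumption, and the statistic $\Gamma_a$ does not test it. The threshold $\delta$ in Theorem 4.1 depends on the system and comes from a compactness argument. The exact law is proved only for planar Anosov maps with Gaussian scene noise. Whether the worst-horizon error vanishes when there are several expanding directions remains open. Our results concern identification error, to which any estimation error must be added.

# A Technical Appendix

Positive constants $c,C$ may change from line to line and never depend on $\sigma$ or $t$. Write $P_\sigma F(x)=\mathbb EF(x+\sigma Z)$, so that $\mu_a=P_\sigma F_a$. Let $D_\varepsilon$ be the $\varepsilon$-neighborhood of $\partial B$. It satisfies $m(D_\varepsilon)\le C\varepsilon$.

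## A.1 The single-world certificate

We use Pesin's stable manifold and absolute continuity theorems in the following form (Katok & Strelcyn, 1986, Part II; Barreira & Pesin, 2007, Chapters 7–8).

> Up to a null set, $M$ is a countable union of compact blocks $\Lambda$, on each of which $\dim E^s$ is constant. Each $y\in\Lambda$ is the center of a stable disc of uniform size, tangent to $E^s(y)$. These discs are uniformly $C^{1+\alpha}$, vary continuously in $C^1$, and coincide locally where they meet. For $y'$ in the disc and $t\ge0$, $d(T^ty,T^ty')\le C_\Lambda d(y,y')$. Holonomy along the discs between uniformly transverse, uniformly $C^{1+\alpha}$ transversals is absolutely continuous. Its Jacobian tends uniformly to $1$ as the transversals approach each other in $C^1$.

*Proof of Theorem 4.1.* By Parseval's identity,
$$\Gamma_a=\sum_{k\ne0}4\pi^2\sigma^2|k|^2e^{-4\pi^2\sigma^2|k|^2}|\widehat F_a(k)|^2,\qquad \int_0^\infty\Gamma_a\,\frac{d\sigma}\sigma=\frac{p(1-p)}2\le\frac18 . \tag{4}$$
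So the main implication gives (i) by Markov's inequality. It gives (ii) because mixing sends each $\widehat F_a(k)$, $k\neq0$, to zero.

By symmetry, it remains to show that any sequence $(\sigma_n,t_n)$ with $\Gamma_1\to0$ has a subsequence with $\Delta\to0$. Steps 1–3 treat the case $\sigma_n\to0$.

**Step 1: magnification.** Put $F^x_{a,n}(z)=F_a(x+\sigma_nz)$, with horizon $t_n$, and let $\gamma$ be the standard Gaussian density. By translation invariance,
$$\Gamma_1=\int_M\int|\nabla(\gamma*F^x_{1,n})(z)|^2\gamma(z)\,dz\,dx .$$
Volume preservation also gives $P(T^{t_n}h_aX\in D_{\sqrt{\sigma_n}})\to0$. Pass to a subsequence such that, for almost every $x$, the inner integral tends to zero and
$$P\big(T^{t_n}h_a(x+\sigma_nZ)\in D_{\sqrt{\sigma_n}}\big)\to0,\qquad a=0,1. \tag{5}$$
Gaussian convolution is injective on $L^\infty(\mathbb R^d)$. Hence, for these $x$, every weak-* limit point of $F^x_{1,n}$ is constant.

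**Step 2: straightening both families of discs.** Almost every such $x$ satisfies $E_0(x)+E_1(x)=\mathbb R^d$ and is a density point of some set $\Lambda^*=h_0^{-1}\Lambda_0\cap h_1^{-1}\Lambda_1$ containing it, where the $\Lambda_a$ are blocks. Fix one. Choose linear coordinates $z=(u,w,v)$ with $E_0(x)=\{u=0\}$ and $E_1(x)=\{v=0\}$.

For fixed $R$, the set $\Omega_n=\{|z|\le R:x+\sigma_nz\in\Lambda^*\}$ fills its ball up to measure $o(1)$. Pull back the stable discs by $h_a$, magnify them, and call the results $a$-discs. On bounded sets, the $0$-discs and $1$-discs through $\Omega_n$ are uniformly $o(1)$-close in $C^1$ to the planes $u=\text{const}$ and $v=\text{const}$, respectively.

For $z\in\Omega_n$, let $(u',0,0)$ lie on its $0$-disc and $(0,0,v')$ on its $1$-disc. The map $\Pi_n(z)=(u',w,v')$ is uniformly $o(1)$-close to the identity. Factor it as
$$(u,w,v)\mapsto(u',w,v)\mapsto(u',w,v').$$
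For fixed $(w,v)$, the first map is a holonomy between parallel planes. For fixed $(u',w)$, the point $z$ lies in a slice of a $0$-disc, which is a graph over $v$ with slope $o(1)$. The second map is this graph map followed by holonomy along the $1$-discs.

Before magnification, each pair of transversals is $o(1)$-close in $C^1$. By the cited theorem and Fubini, $\Pi_n$ is injective and multiplies volume by $1+o(1)$.

**Step 3: multiplying limits.** Set $f_n(u)=F^x_{0,n}(u,0,0)$ and $g_n(v)=F^x_{1,n}(0,0,v)$. Sliding along a disc moves the terminal state by $O(\sigma_n)$. By (5), outside a set of measure $o(1)$ in the ball,
$$F^x_{0,n}(z)=f_n(u'),\qquad F^x_{1,n}(z)=g_n(v').$$
Changing variables by $\Pi_n$ gives, for $\zeta\in C_c(\mathbb R^d)$ and $i,j\in\{0,1\}$,
$$\int(F^x_{0,n})^i(F^x_{1,n})^j\,\zeta\,dz=\int f_n(u)^ig_n(v)^j\,\zeta\,dz+o(1).$$
This extends to $\zeta\in L^1$ by density.

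Every subsequence has a further subsequence on which $f_n\to f$ and $g_n\to g$ weak-*. Then $f_n(u)g_n(v)\to f(u)g(v)$ weak-*, and $g$ is constant by Step 1. Taking $\zeta=\gamma$ shows that $\operatorname{Cov}(Y(0),Y(1)\mid S=x)\to0$. Dominated convergence gives $\Delta\to0$.

**Step 4: resolutions bounded below.** If $\sigma_n\ge c$, then (4) shows that $F_1\to p$ weakly. Choose $\sigma_n'\to0$ slowly enough that $\Gamma_1(\sigma_n',t_n)\to0$ and $\|P_{\sigma_n'}F_1-p\|_2\to0$. The first case gives $\|P_{\sigma_n'}(F_0(F_1-p))\|_1\to0$ along a subsequence. Further Gaussian smoothing contracts both norms, so $\Delta(\sigma_n,t_n)\to0$. $\square$

## A.2 Equidistribution on unstable arcs

From now on, $T$ is Anosov on $\mathbb T^2$. Besides (2), we use four standard facts.

- **Regularity.** The stable and unstable line fields are orientable and $C^{1+\alpha}$ for some $\alpha\in(0,1)$ (Hurder & Katok, 1990).
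- **Distortion.** The map $T^t$ stretches unstable length by a factor comparable to $e^{\phi_t}\ge ce^{ct}$. If $y,y'$ share a stable arc of bounded length, $\phi_t(y)-\phi_t(y')$ is bounded and converges uniformly. It is also bounded if $T^ty,T^ty'$ share an unstable arc of bounded length.
- **Mixing.** Correlations of $\alpha$-Hölder functions $f,g$ are at most $Ce^{-ct}\|f\|_\alpha\|g\|_\alpha$ (Bowen, 1975).
- **Local limit theorem** (Guivarc'h & Hardy, 1988; see Dolgopyat & Nándori, 2020, for the mixing formulation). Suppose $e^{i\xi\phi}=e^{i\tau}g\circ T/g$ has no solution with real $\xi\ne0$, real $\tau$, and continuous circle-valued $g$. Let $\mathfrak n$ be the $N(0,\nu^2)$ density. For $\Phi\in C_c(M^2\times\mathbb R)$, uniformly in $\ell\in\mathbb R$,
$$\sqrt t\int\Phi(y,T^ty,\phi_t(y)-\ell)\,dy=\mathfrak n\Big(\frac{\ell-\lambda t}{\sqrt t}\Big)\int\Phi+o(1). \tag{6}$$

The hypothesis of (6) holds whenever $\nu>0$. Indeed, the homotopy class of a solution $g$ would be fixed by $T$. Since $T$ acts hyperbolically on $H^1(\mathbb T^2)$, this class is zero, so $g$ has a continuous logarithm. By connectedness, $\phi$ is then cohomologous to a constant, and $\nu=0$.

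**Lemma A.1** (Arcs). *The following hold, with constants uniform over $y\in M$ and intervals $I\subset[-1,1]$.*

*(i)* $\big|\int_I(\mathbf 1_B-p)(T^tU_y(u))\,du\big|\le Ce^{-ct}$ *and* $\int_I\mathbf 1_{D_\varepsilon}(T^tU_y(u))\,du\le C(\varepsilon+e^{-ct})$.

*(ii) For some $\beta\in(0,1)$ and all real $R$,*
$$\Big|\int_0^R(\mathbf 1_B-p)(U_y(s))\,ds\Big|\le C|R|^{1-\beta},\qquad \Big|\int_0^R\mathbf 1_{D_\varepsilon}(U_y(s))\,ds\Big|\le C(\varepsilon|R|+|R|^{1-\beta}).$$

*(iii) If $\nu>0$, then $|\{u\in I:|\phi_t(U_y(u))-\ell|\le1\}|\le C/\sqrt t$ for all $\ell$.*

*(iv) Let $\nu>0$, $t\to\infty$ and $(L-\lambda t)/\sqrt t\to z\in[-\infty,\infty]$. For fixed $y$, the image of $\sqrt t\,du$ on $(-1,1)$ under*
$$u\mapsto\big(u,\ T^tU_y(u),\ \phi_t(U_y(u))-L\big)$$
*converges vaguely to $\mathfrak n(z)\,du\,dm\,dr$.*

*Proof.* Let $\Xi(u,w)$ be the point at signed stable distance $w$ from $U_y(u)$. On bounded sets, $\Xi$ is a local $C^{1+\alpha}$ diffeomorphism with uniform bounds. Fix a smooth compactly supported probability density $\zeta_0$. For Lipschitz $\zeta$ supported in $[-2,2]$, the image of $\zeta(u)\zeta_0(w)\,du\,dw$ has a density of Hölder norm at most $C\|\zeta\|_{\rm Lip}$. Stable contraction and mixing give
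$$\Big|\int\zeta(u)g(T^tU_y(u))\,du-\int\zeta\int g\Big|\le Ce^{-ct}\|\zeta\|_{\rm Lip}\|g\|_{\rm Lip}.$$
Sandwich the indicators between Lipschitz functions with transition width $e^{-ct/3}$. This proves (i).

Part (ii) is trivial for $|R|\le1$. Otherwise take the least $n$ with $e^{\phi_n(T^{-n}y)}\ge|R|$. This stretch is at most $C|R|$, and $n\ge c\log|R|$. Change variables using (2) and apply (i).

Finally, $\phi_t(\Xi(u,w))-\phi_t(U_y(u))$ is bounded and converges uniformly to a continuous function. Boundedness and (6) give (iii). For (iv), apply (6) to the thickened arc, using a partition of unity in $(u,w)$. The limit measure is unchanged when $r$ is shifted by a continuous function of $(u,w)$. Remove this shift and integrate out $w$. $\square$

**Lemma A.2** (Short arcs and small targets). *Let $\nu>0$, fix $C_1$, and let $t$ be large. Let $J$ be an unstable arc of length between $t^{-C_1}$ and $1$. For every $\ell$, the proportion of $y\in J$ with $|\phi_t(y)-\ell|\le C_1$ is at most $C/\sqrt t$. For integers $1\le k\le C_1\log t$, the proportion that also satisfy $T^ty\in D_{C_1e^{-k/2}}$ is at most $Ce^{-ck}/\sqrt t$.*

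*Proof.* Cut $T^{\lfloor t/2\rfloor}J$ into arcs of length comparable to a small constant. On each arc, the transported density is comparable to a uniform density, and the accumulated sum of $\phi$ is constant up to $O(1)$. Lemma A.1(iii), applied for the remaining time, gives the first claim.

For the second, cut $T^{t-k}J$ in the same way. A piece containing a point with $|\phi_t-\ell|\le C_1$ satisfies $|\phi_t-\ell|\le Ck$ throughout. By the first claim, these pieces have total proportion at most $Ck/\sqrt t$. By Lemma A.1(i), a fraction at most $Ce^{-ck}$ of each reaches the target. Decrease $c$ to absorb the factor $k$. $\square$

## A.3 Reduction to a Gaussian covariance

Write
$$y_a(x)=T^th_ax,\qquad r_a(x)=\phi_t(h_ax)-L .$$
For $x'$ near $x$, let $u_a^x(x')$ be the small number $u$ for which $h_ax'$ lies on the local stable leaf of $U_{h_ax}(u)$. These functions are uniformly $C^{1+\alpha}$, with $u_a^x(x)=0$ and $\nabla u_a^x(x)=\omega_a(x)$. Stable contraction and (2) give
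$$d\Big(y_a(x'),\ U_{y_a(x)}\big(e^{r_a(x)}u_a^x(x')/\sigma\big)\Big)\le Ce^{-ct}|x'-x| . \tag{7}$$
Put $u^x=(u_0^x,u_1^x)$. The smallest singular value and the absolute determinant of $Du^x(x)$ are both comparable to $\theta(x)$.

**Proposition A.3** (Normal form). *Under Assumption 3.2, uniformly in $t$,*
$$\Delta(\sigma,t)=2\int_MK_{\sigma,t}(x)\,dx+O(\sigma^c),$$
*where $K_{\sigma,t}(x)=K\big(x;y_0(x),r_0(x);y_1(x),r_1(x)\big)$.*

*Proof.* Discard the events $|Z|>L$ and $\theta(S)<\sigma^{\alpha/2}$, which have probability $O(\sigma^c)$. Apply (7) with $x=S$ and $x'=X$. Replacing $y_a(X)$ by its approximation changes $Y(a)$ only if $y_a(X)\in D_{C\sigma L}$. This has probability $O(\sigma L)$.

On $|z|\le L$, the map $z\mapsto Du^x(x)^{-1}u^x(x+\sigma z)/\sigma$ fixes zero. Its derivative is within $\eta=C\sigma^{\alpha/2}L^\alpha$ of the identity. It is therefore injective, and it changes the Gaussian density by a factor $1+O(\eta L^2)$. So $u^x(x+\sigma Z)/\sigma$ is within $O(\sigma^c)$ in total variation of $(\omega_0\cdot Z,\omega_1\cdot Z)$. $\square$

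**Lemma A.4** (The kernel). *The function $K$ is continuous almost everywhere. For either action $a$:*

*(i) $K\le Ce^{-\beta r_a}/\theta(x)$.*

*(ii) If $r_a\le0$, then $K\le Ce^{r_a/2}+\mathbf 1\{y_a\in D_{e^{r_a/2}}\}$.*

*(iii) Suppose $\omega_0\cdot\omega_1\not\equiv0$. There are $R,c>0$ and a nonempty open set $O$ with the following property. For each $R'>R$ there is a disc $O'$ such that $K\ge c$ whenever $x\in O$, $y_0,y_1\in O'$ and $r_0,r_1\in[-R',-R]$.*

*Proof.* Only countably many unstable leaves meet $\partial B$ in positive length. If neither $y_a$ lies on one of them, dominated convergence gives continuity.

Put $G_a=\omega_a\cdot Z$. For (i), take $a=1$ and let $g(s)=\mathbf 1_B(U_{y_1}(e^{r_1}s))-p$. By Lemma A.1(ii), its primitive $H(s)=\int_0^sg$ satisfies $|H(s)|\le Ce^{-\beta r_1}|s|^{1-\beta}$. Write $G_1=\mathbb E[G_1\mid G_0]+\tau\xi$, where $\xi$ is standard normal and $\tau=|\omega_1|\theta$. Gaussian integration by parts gives
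$$K\le\mathbb E\big|\mathbb E[g(G_1)\mid G_0]\big|\le\tau^{-1}\mathbb E|\xi H(G_1)|\le Ce^{-\beta r_1}/\theta .$$

For (ii), suppose $y_a\notin D_{e^{r_a/2}}$. The indicator for action $a$ is then constant on $|G_a|\le ce^{-r_a/2}$. The complementary event has probability at most $Ce^{r_a/2}$.

For (iii), choose $O$ on which the correlation $\rho$ of $G_0,G_1$ is bounded away from zero. There is no closed unstable leaf, so $\partial B$ crosses the unstable direction transversally at some $y_*$. For $y$ near $y_*$, the function $\mathbf 1_B(U_y(s))$ has exactly one jump in a fixed interval around zero. The jump location tends to zero as $y\to y_*$. Taking $R$ large and then $O'$ small makes $K$ as close as desired to
$$\big|\operatorname{Cov}(\mathbf 1\{G_0>0\},\mathbf 1\{G_1>0\})\big|=|\arcsin\rho|/(2\pi).\qquad\square$$

## A.4 The error law

Call a set a *box* if some $u^x$ maps it diffeomorphically onto a small rectangle. Every point with $\theta>0$ lies inside a box. In its coordinates $(u_0,u_1)$, uniformly,
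$$d\big(y_a,T^tU_{h_ax}(u_a)\big)\le Ce^{-ct},\qquad r_a=\phi_t(U_{h_ax}(u_a))-L+\chi_a(u_0,u_1)+o(1), \tag{8}$$
where $\chi_a$ is continuous and uniformly bounded.

*Proof of Theorem 4.2.* If $\omega_0\cdot\omega_1\equiv0$, then $G_0\perp G_1$ and $K\equiv0$. Proposition A.3 gives the final assertion. We now prove (i).

**Step 1: short horizons.** If $t\le L/(2\|\phi\|_\infty)$, then $r_a\le-L/2$. Since $y_a$ is uniform, Lemma A.4(ii) gives $\Delta=O(\sigma^c)$. The main term of (3) is also $O(\sigma^c)$.

It thus suffices to consider sequences with $L\to\infty$, $t\ge cL$ and $(L-\lambda t)/\sqrt t\to z\in[-\infty,\infty]$. We show that along them
$$t\int_MK_{\sigma,t}\,dx\to\mathfrak n(z)^2\kappa . \tag{9}$$

**Step 2: a joint local limit.** On a box, $dx$ has a continuous density with respect to $du_0\,du_1$. Take the product of the two convergent measures in Lemma A.1(iv) and use (8). The shifts $\chi_a$ preserve $dr_0\,dr_1$. By a partition of unity, the image of $t\,dx$ under $x\mapsto(x;y_0,r_0;y_1,r_1)$ converges vaguely on $\{\theta>0\}\times(M\times\mathbb R)^2$ to
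$$\mathfrak n(z)^2\,dx\,dy_0\,dr_0\,dy_1\,dr_1 .$$
Since $K$ is bounded and almost everywhere continuous, (9) holds with any continuous compactly supported cutoff inserted on both sides. It remains to control small $\theta$ and large $|r_a|$.

**Step 3: extreme tails.** Let $\Theta_j=\{e^{-j-1}<\theta\le e^{-j}\}$ for $j\ge0$. The sets with $j>(2/b)\log t$ have total measure $O(t^{-2})$. Off these sets, for $C$ large, the regions $r_a>C\log t$ contribute $O(t^{-2})$ by Lemma A.4(i). The regions $r_a<-C\log t$ contribute $O(t^{-2})$ by Lemma A.4(ii) and uniformity of $y_a$. We may therefore assume $j,|r_0|,|r_1|\le C\log t$.

**Step 4: a summable bound.** Cover $\Theta_j$ by balls of radius $\rho_j=ce^{-j/\alpha}$, centered at a maximal $\rho_j$-separated subset of $\Theta_j$. The doubled balls have bounded overlap and lie in $\{\theta\le2e^{-j}\}$. On a doubled ball with center $x$, the matrix $Du^x(x)^{-1}Du^x$ is within $1/2$ of the identity.

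Tile the $u^x$-plane by squares of side $c\rho_je^{-j}$. Those meeting the image of the ball lie in the image of its double. Hence $\Theta_j$ is covered by boxes of total area at most $Ce^{-bj}$. Their coordinate sides are at least $t^{-C}$. On each, normalized area is comparable to the uniform product law of $(u_0,u_1)$.

Define
$$w_j(y,r)=\begin{cases}\min(1,e^{j-\beta r}),&r\ge0,\\ e^{r/2}+\mathbf 1\{y\in D_{e^{r/2}}\},&r<0.\end{cases}$$
On $\Theta_j$, Lemma A.4 gives $K\le C\,w_j(y_0,r_0)^{1/2}w_j(y_1,r_1)^{1/2}$.

By (8), on each box the function $w_j(y_a,r_a)^{1/2}\mathbf 1\{\lfloor r_a\rfloor=k\}$ is bounded by a function of $u_a$ alone, obtained by enlarging the window and target by constant factors. By Lemma A.2, that function has mean at most $Ct^{-1/2}\min(1,e^{j-c|k|})$. Multiplying and summing over boxes gives
$$t\int_{\Theta_j\cap\{\lfloor r_0\rfloor=k_0,\ \lfloor r_1\rfloor=k_1\}}K_{\sigma,t}\,dx\le Ce^{-bj}\prod_{a=0,1}\min(1,e^{j-c|k_a|}).$$
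The sum of the right side over $j,k_0,k_1$ is at most $C\sum_je^{-bj}(1+j)^2<\infty$. So the cutoffs can be removed.

Taking $t=\lfloor L/\lambda\rfloor$, for which $z=0$, shows that $\kappa<\infty$, and (9) follows. Lemma A.4(iii) gives $\kappa>0$. Since $2\mathfrak n(z)^2=e^{-z^2/\nu^2}/(\pi\nu^2)$, Proposition A.3 yields (3).

For fixed $\varepsilon>0$, the factor $t^{-1}e^{-(L-\lambda t)^2/(\nu^2t)}$ is exponentially small in $L$ when $t\le(1-\varepsilon)L/\lambda$. It is at most $\lambda/((1-\varepsilon)L)$ otherwise, and is asymptotic to $\lambda/L$ at $t=\lfloor L/\lambda\rfloor$. This gives the supremum and completes (i).

**Step 5: constant stretching.** If $\nu=0$, then $r_a=\lambda t-L+O(1)$ uniformly. Take $R$ from Lemma A.4(iii). For a fixed large $R'$ and every small $\sigma$, some $t=L/\lambda+O(1)$ makes both $r_a$ lie in $[-R',-R]$ everywhere.

Apply Theorem 4.1(ii) at resolution $1$, with the disc $O'$ as outcome region. Together with mixing, it gives
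$$P_1\big(\mathbf 1_{O'}(y_0)\mathbf 1_{O'}(y_1)\big)\to m(O')^2\quad\text{in }L^1 .$$
Comparing Fourier coefficients shows that the product itself converges weakly to $m(O')^2$. Thus $\liminf\int K_{\sigma,t}\,dx\ge c\,m(O)m(O')^2>0$. Proposition A.3 proves (ii). $\square$

## A.5 Mutual independence

*Proof of Theorem 4.3.* Fix a large $R$. Call a quantity *negligible* if it tends to zero, uniformly in $\sigma$, when first $t\to\infty$ and then $R\to\infty$.

**Step 1: separated scales.** Call $x$ *regular* if the numbers $0,r_1(x),\dots,r_N(x)$ are pairwise at least $3R$ apart and no $y_a(x)$ lies in $D_{1/R}$.

The irregular set has negligible measure. Indeed, (6) gives $m(|r_a|\le3R)\le CR/\sqrt t$, and $m(y_a\in D_{1/R})\le C/R$. For $a\ne a'$, finitely many boxes for that pair cover all but an arbitrarily small set. In each box, fix $u_{a'}$ and apply (8) and Lemma A.1(iii) to $u_a$. This gives $m(|r_a-r_{a'}|\le3R)\to0$, and this event does not involve $\sigma$.

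By (7) and distortion, whenever $s=|x'-x|e^{\phi_t(h_ax)}$ is small,
$$|r_a(x')-r_a(x)|\le C,\qquad d(y_a(x'),y_a(x))\le Cs . \tag{10}$$
Let $J(x)=\{a:r_a(x)>0\}$. Outside an event of negligible probability, $X$ and $S$ are both regular and $|Z|\le R$. Then (10) gives $J(X)=J(S)$, and $Y(a)=F_a(S)$ for every $a\notin J(S)$.

**Step 2: averaging the fastest outcome.** Fix a nonempty set $I$ of actions, and put $H_I=\prod_{a\in I}(F_a-p)$. Let $x$ be regular with $I\subset J(x)$. Choose $a\in I$ maximizing $r_a(x)$. Take the dyadic square $Q\ni x$ whose side $\ell$ satisfies
$$e^R/2<\ell e^{\phi_t(h_ax)}\le e^R .$$
Then $\ell\le\sigma e^{-2R}$ and $\ell\le Ce^{R-ct}$. By (10), every other factor of $H_I$ is constant on $Q$.

Let $x'$ be uniform on $Q$. On the rescaled square, $u_a^x(x')/\ell$ is the linear function $\omega_a(x)\cdot(x'-x)/\ell$ composed with a map $O(\ell^\alpha)$-close to the identity in $C^1$. The two laws therefore differ by $o(1)$ in total variation. The linear function has a unimodal density with uniformly bounded height and support.

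Integration by parts and Lemma A.1(ii) show that the approximation (7) to $F_a-p$ has mean $O(e^{-\beta R})+o(1)$ on $Q$. By the second bound in Lemma A.1(ii), the approximation is wrong on a fraction $O(\ell+e^{-\beta R})+o(1)$ of $Q$. Hence the mean of $H_I$ on $Q$ is negligible, uniformly in $x$.

**Step 3: returning to the scene.** The maximal squares obtained in Step 2 are disjoint. Let $\mathcal U$ be their union. Gaussian kernels of width $\sigma$ centered in the same square differ by $O(e^{-2R})$ in $L^1$. Summing over squares shows that $\|P_\sigma(\mathbf 1_{\mathcal U}H_I)\|_1$ is negligible. By Step 1, so is $P(I\subset J(S),\,X\notin\mathcal U)$. Therefore
$$\mathbb E\Big[\mathbf 1\{I\subset J(S)\}\,\big|\mathbb E[H_I(X)\mid S]\big|\Big]$$
is negligible for every nonempty $I$.

These centered products, together with the constant function, form a basis for functions of the binary outcomes in $J(S)$. Up to negligible expected total variation, those outcomes are thus independent Bernoulli$(p)$ variables given $S$, and the remaining outcomes are determined by $S$. A law within $\varepsilon$ of a product law is within $(N+1)\varepsilon$ of the product of its own marginals. This proves the first limit.

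For each fixed $t$, we have $P(Y(a)\ne F_a(S))\to0$ as $\sigma\to0$, so $\Delta_N(\sigma,t)\to0$. Combined with the first limit, this proves the second. $\square$
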